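# COUPLED SOLVES, ORDER, AND STEPSIZE RESTRICTIONS FOR ADDITIVE IMPLICIT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear differential systems whose matrix is the sum of two dissipative, not necessarily commuting, terms. Implicit methods for such systems are often made cheaper by replacing solves that couple the two terms with solves that involve only one. We determine how far this can go for additive general linear methods with fixed coefficients and a simple principal root, where stability means that the spectral radius is at most one. With $k$ coupled stages and any number of uncoupled stages, the highest order compatible with unconditional stability is exactly $2k+2$. Above this order, stability for all dissipative pairs requires a Courant number of at most $85(2k+1)s$, where $s$ is the total number of stages. If the uncoupled solves have real shifts, the bound is $9s+170k$, and explicit methods attain it up to an absolute factor when $s$ is large compared with the order. For linear autonomous systems, order $2k+2$ is reached by a new contractive method. For $k\ge1$, one step of it consists of a $k$-stage Radau IIA system and a Strang splitting step applied to an auxiliary vector.

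**Key words.** additive methods, approximate factorization, Daniel–Moore barrier, general linear methods, inexact simplified Newton methods, order stars, stiffness, W-transformation

**AMS subject classifications.** 65F10, 65L05, 65L06, 65L20, 65M12

## 1. Introduction

Most of the work in an implicit Runge–Kutta (IRK) step is spent on linear systems. Jay [13], following Jay and Braconnier [14], showed that a few preconditioned iterations can replace their exact solution. The preconditioner is built from the W-transformation and from solves of implicit Euler type. It is also meant for additive methods such as the SPARK methods [12], and it admits approximate Jacobians. It is therefore natural to ask how much implicit work with the true Jacobian is indispensable.

We answer this question for a Jacobian $J=J_1+J_2$ with dissipative terms. Products with $J_1$ and $J_2$, and solves with either one alone, are regarded as cheap. Stages that are implicit in both terms are called coupled. We prove that $k$ coupled stages allow unconditional stability up to order $2k+2$ and no further. Beyond this order the stable stepsize grows at most linearly with the number of cheap operations, as it does for explicit methods. The results concern methods with fixed coefficients and a simple principal root, and stability is required for all dissipative pairs of a given norm.

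In section 2 we describe the differential systems. In section 3 we define the methods, state the main results, and compare them with earlier work. In section 4 we show that stability for small stepsizes already constrains the error for splittings of any size. In section 5 we derive the stepsize restriction from this constraint. In section 6 we use the W-transformation to construct methods of order $2k+2$. In section 7 we show that the linear growth of the stepsize is attained. In section 8 we apply the results to inexact simplified Newton iterations.

## 2. The additive system of ODEs

We consider

$$
y'=Jy,\qquad J=J_1+J_2,\qquad J_1,J_2\in\mathbf C^{n\times n},\tag{1}
$$

where each term is *dissipative*, i.e., $J_m+J_m^*\le0$. All norms are Euclidean. The solutions of (1) have nonincreasing norm. For a stepsize $h>0$ we write

$$
Z_m:=hJ_m,\qquad Z:=Z_1+Z_2,
$$

and we call $\max(\|Z_1\|,\|Z_2\|)$ the *Courant number*.

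A system $My'=(J_1+J_2)y$ with $M$ Hermitian and positive definite is brought to the form (1) by the variable $M^{1/2}y$. Complex matrices are only a convenience, since the real form of a complex pair is unitarily equivalent to the direct sum of the pair and its conjugate.

## 3. Additive methods and coupled stages

**Definition 3.1.** *One step of an additive general linear method with $s$ stages maps $x_0\in\mathbf C^{rn}$ to $x_1\in\mathbf C^{rn}$ by*

$$
Y=(U\otimes I)x_0+(A_1\otimes Z_1+A_2\otimes Z_2)Y,\tag{2a}
$$

$$
x_1=(V\otimes I)x_0+(B_1\otimes Z_1+B_2\otimes Z_2)Y,\tag{2b}
$$

*where $Y\in\mathbf C^{sn}$ and the coefficient matrices are constant and possibly complex. Let $A_1,A_2$ be block lower triangular for a common partition. A diagonal block is* coupled *if it is nonzero in both $A_1$ and $A_2$. The* number of coupled stages *$k$ is the total size of the coupled blocks. The method has* real shifts *if the remaining diagonal blocks have real eigenvalues.*

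Any fixed sequence of linear combinations, products with $Z_1$ and $Z_2$, and shifted solves has this form. A product adds an explicit stage. A solve with $I-\gamma Z_m$ adds an uncoupled stage $Y_i=w+\gamma Z_mY_i$, and a solve with $I-\gamma Z$ adds a coupled stage. Multistep formulas, predictors, approximate factorizations, and fixed numbers of stationary inner iterations are thus included.

Whenever $L:=I-A_1\otimes Z_1-A_2\otimes Z_2$ is invertible, we have $x_1=R(Z_1,Z_2)x_0$ with

$$
R(Z_1,Z_2)=V\otimes I+(B_1\otimes Z_1+B_2\otimes Z_2)L^{-1}(U\otimes I).
$$

As in the classical theory of order barriers [10, section V.4], we assume throughout that the principal root is simple:

$$
1\ \text{is an algebraically simple eigenvalue of }V.\tag{3}
$$

This holds for consistent one-step methods and for consistent zero-stable linear multistep methods. It excludes formulations that carry a separate copy of the solution for each term, such as that of [17].

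Let $\mathcal F$ be the algebra of formal power series in two noncommuting letters $Z_1,Z_2$. We write $O_d$ for a series, or a column of series, with no word of length less than $d$. Expanding $L^{-1}$ makes $R$ an $r\times r$ matrix over $\mathcal F$.

**Definition 3.2.** *The method has* order $p$ *if there is a column $\Psi$ of $r$ polynomials in $Z_1,Z_2$, with nonzero constant term, such that*

$$
R\Psi=\Psi e^Z+O_{p+1}.\tag{4}
$$

*For $\kappa>0$, it is* $\kappa$-stable *if the spectral radius of $R(Z_1,Z_2)$ is at most one for every $n$ and all dissipative $Z_1,Z_2$ of norm at most $\kappa$ for which $L$ is invertible. It is* unconditionally stable *if it is $\kappa$-stable for every $\kappa$.*

Here $\Psi$ is the starting procedure [4]. It is arbitrary, so effective order is covered. Our main results are the following.

**Theorem 3.3.** *Let a method (2) satisfying (3) have $s$ stages, of which $k$ are coupled, and order $p\ge2k+3$. If it is $\kappa$-stable, then*

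(a) $\kappa\le85(2k+1)s$;

(b) $\kappa\le9s+170k$ *if the method has real shifts;*

(c) $\kappa\le\pi s$ *if $k=0$.*

**Theorem 3.4.** *For every $k\ge0$ there is a method (2) satisfying (3), of order $2k+2$, with real coefficients, real shifts, $k$ coupled stages, and three uncoupled stages. For all dissipative $Z_1,Z_2$ its stage equations are uniquely solvable and $\|R(Z_1,Z_2)\|\le1$. If $Z_1,Z_2$ are skew-Hermitian, then $R(Z_1,Z_2)$ is unitary.*

Hence the least number of coupled stages in an unconditionally stable method of order $p$ is $\lceil p/2\rceil-1$.

Let $\kappa^*(p,k,s)$ be the supremum of $\kappa$ over all $\kappa$-stable methods of order $p$ that satisfy (3), have real shifts, and have at most $s$ stages, of which at most $k$ are coupled.

**Corollary 3.5.** *If $p\le2k+2$ and $s\ge k+3$, then $\kappa^*(p,k,s)=\infty$. If $p\ge2k+3$ and $s\ge7p+35$, then*

$$
\frac{s}{14}\le\kappa^*(p,k,s)\le22s,
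$$

*and the lower bound is achieved by an explicit method.*

Without splitting, an A-stable method with $k$ implicit stages has order at most $2k$. This is the conjecture of Daniel and Moore [5], proved by Wanner, Hairer, and Nørsett [23]. That theorem counts every implicit stage, so it gives no bound in terms of $k$ when the number of uncoupled solves is unlimited. For explicit methods, stability bounds proportional to the number of stages are classical; see Jeltsch and Nevanlinna [15]. Theorem 3.3 extends bounds of this kind to methods that may be implicit in every stage.

For $k=0$, order two is familiar from the barriers of Sheng [19], Suzuki [22], and Goldman and Kaper [7]; see also [1]. These concern exponential formulas with positive coefficients, and complex coefficients circumvent them for classes of parabolic problems [2]. The stability of high order formulas for noncommuting operators is discussed by Schatzman [18]. Roberts et al. [16] showed that decoupled methods fail a $2\times2$ stability test in which the separate terms need not be dissipative. Implicit splitting and approximate factorization methods of higher order are constructed in [8, 17, 24].

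The scalar test equation alone cannot reveal our barrier. If $Z_1$ and $Z_2$ commute, a product of diagonal Padé approximants to $e^{Z_1}$ and $e^{Z_2}$ is contractive, has $k=0$, and has any prescribed order.

## 4. Stability for small stepsizes and the principal root

In this section we use $Z=Z_1+Z_2$ and $T:=Z_2$ as the letters of $\mathcal F$. The first unit vector of any dimension is denoted by $e_1$. By (3) and (4), after a change of basis we may assume that

$$
V=\operatorname{diag}(1,V'),\qquad\det(I-V')\ne0,
$$

and that the constant term of $\Psi$ is $e_1$.

### 4.1. A normal form

A word is called *reduced* if it is a power of $Z$ or ends with $T$. The next lemma combines the underlying one-step method [20], [9, Chapter XV] with a conjugation of the kind used in the theory of effective order [4].

**Lemma 4.1.** *If the method has order $p\ge1$, there are a column $\widehat\Psi$ over $\mathcal F$ with constant term $e_1$ and a series $E=O_{p+1}$ of reduced words such that*

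$$
R\widehat\Psi=\widehat\Psi(e^Z+E).\tag{5}
$$

*Proof.* Start with $\Psi$ from (4) and $E=0$. Suppose that $D:=R\Psi-\Psi(e^Z+E)=O_d$ for some $d\ge p+1$, and let $\delta$ be the part of $D$ of degree $d$.

Adding to $\Psi$ a homogeneous column $\psi$ of degree $d$ changes $\delta$ by $(V-I)\psi$. In this way we remove all components of $\delta$ but the first.

Next, replace $\Psi$ by $\Psi(1+c)$, where $c$ is homogeneous of degree $d-1$. The defect becomes

$$
D(1+c)+\Psi\big((e^Z+E)c-c(e^Z+E)\big),
$$

so $\delta$ changes by $e_1(Zc-cZ)$. Such commutators move the trailing letters $Z$ of a word to its front. We can therefore arrange that $\delta=e_1E^{(d)}$, where $E^{(d)}$ consists of reduced words.

Adding $E^{(d)}$ to $E$ now gives $D=O_{d+1}$. This step changes no term of degree less than $d-1$, so the process converges in $\mathcal F$. □

### 4.2. Rigidity of the error

We show that stability forces $E$ to contain a high power of the sum $Z$. The mechanism resembles the boundary rigidity theorem of Burns and Krantz [3], which is not needed in the proof.

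**Theorem 4.2.** *Let the method have order $2q+1$, with $q\ge1$, and be $\kappa$-stable for some $\kappa>0$. Then the series in Lemma 4.1 has the form $E=Z^{2q}\widetilde E$ with $\widetilde E\in\mathcal F$.*

*Proof.* Since its words are reduced,

$$
E=f(Z)+\sum_{j\ge0}Z^jE_j,
$$

where $f(z)=O(z^{2q+2})$ and $E_j$ consists of words that begin and end with $T$ and have length at least $2q+2-j$. Suppose that $E_j\neq0$ for some $j\le2q-1$, and take the least such $j$. The lowest homogeneous part of $E_j$ is then $T\,P(Z,T)\,T$, where

$$
P\ne0\quad\text{is homogeneous of degree}\quad d\ge2q-j\ge1.\tag{6}
$$

*Step 1: test matrices.* Let $Z',T'$ be square matrices such that $T'$ and $Z'-T'$ are dissipative and $Z'$ is invertible. For a vector $v$ of the same dimension, substitute the $n\times n$ matrices

$$
Z=h\begin{pmatrix}\lambda&0\\0&Z'\end{pmatrix},\qquad
T=h\begin{pmatrix}0&-v^*\\v&T'\end{pmatrix}.\tag{7}
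$$

For $h>0$ and imaginary $\lambda$, both $Z_1=Z-T$ and $Z_2=T$ are dissipative.

We have $R=V\otimes I+O(h)$, and by (4) the first diagonal block of $R$ is $I+Z+O(h^2)$. Consequently

$$
G(\nu,\lambda,h):=h^{-n}\det\big((1+h\nu)I-R\big)
$$

is analytic near the origin, with

$$
G(\nu,\lambda,0)=\det(I-V')^n\,(\nu-\lambda)\det(\nu I-Z').
$$

By the implicit function theorem, $G=0$ has an analytic solution $\nu(\lambda,h)$ with $\nu(0,0)=0$. It is also the only formal power series solution without constant term. Thus $\mu:=1+h\nu$ is an eigenvalue of $R$ that is analytic in $(\lambda,h)$.

*Step 2: expansion of $\mu$.* After the substitution (7), $h^{-1}(e^Z+E-I)$ is a matrix over $\mathbf C[[\lambda,h]]$ with constant term $\operatorname{diag}(0,Z')$. The formal implicit function theorem gives it an eigenvalue $\widehat\nu$ without constant term, and an eigenvector $u$ with constant term $e_1$ and first component $1$.

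By (5), the nonzero vector $\widehat\Psi u$ is a formal eigenvector of $R$ for the eigenvalue $1+h\widehat\nu$. Hence $G(\widehat\nu,\lambda,h)=0$, and $\widehat\nu=\nu$. Since $e_1^TZ=h\lambda e_1^T$, the first row of $(e^Z+E)u=\mu u$ reads

$$
\mu=e^{h\lambda}+f(h\lambda)+\sum_{l\ge j}(h\lambda)^l\,e_1^TE_lu.
$$

This determines the Taylor coefficients of the analytic function $\mu$. We obtain

$$
\mu e^{-h\lambda}=1+\lambda^jc(h)+O(\lambda^{j+1}),\qquad
c(h)=h^{j+d+2}\big(\gamma+O(h)\big),\tag{8}
$$

where $\gamma$ is the $(1,1)$ entry of $TP(Z,T)T$ at $h=1$, $\lambda=0$. From (7),

$$
\gamma=-v^*P(Z',T')v+O(\|v\|^3)\qquad\text{as }v\to0.
$$

*Step 3: use of stability.* For small $h>0$ and small imaginary $\lambda$ we have $|\mu|\le1$, and therefore $\operatorname{Re}(\mu e^{-h\lambda}-1)\le0$. In (8), let $\lambda$ tend to zero along either half of the imaginary axis, and then let $h\to0$. This gives $\operatorname{Re}((\pm i)^j\gamma)\le0$. Replacing $v$ by $\varepsilon v$ and letting $\varepsilon\to0$, we get

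$$
\operatorname{Re}\big((\pm i)^j\,v^*P(Z',T')v\big)\ge0\qquad\text{for all }v.\tag{9}
$$

Let $H_1,H_2$ be Hermitian and positive definite. For $|\theta|\le\pi/2$ we may take $Z'=-e^{i\theta}(H_1+H_2)$ and $T'=-e^{i\theta}H_2$. Then (9) becomes

$$
\operatorname{Re}\big((\pm i)^je^{id\theta}\,v^*P(-H_1-H_2,-H_2)v\big)\ge0.
$$

The factors $(\pm i)^je^{id\theta}$ cover the unit circle. This is clear if $d\ge2$. If $d=1$, then (6) gives $j=2q-1$, which is odd, and the two signs give complementary half circles. It follows that $v^*P(-H_1-H_2,-H_2)v=0$ for all complex $v$, so the matrix itself is zero.

A polynomial in the entries of $H_1,H_2$ that vanishes on an open set of Hermitian pairs vanishes on all complex pairs. Thus $P$ vanishes on all pairs of matrices of every size. Letting the letters act by left multiplication on $\mathcal F$ modulo words of length greater than $d$, we conclude that $P=0$. This contradicts (6). □

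### 4.3. The scalar test equation

For scalars $z_1,z_2$ put $\Delta(z_1,z_2):=\det(I-z_1A_1-z_2A_2)$ and

$$
\chi(\zeta,z_1,z_2):=\det\begin{pmatrix}I-z_1A_1-z_2A_2&-U\\-z_1B_1-z_2B_2&\zeta I-V\end{pmatrix}
=\Delta(z_1,z_2)\det\big(\zeta I-R(z_1,z_2)\big).\tag{10}
$$

This polynomial has degree at most $s$ in $z_1$.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, the following holds for all $t\in\mathbf C$ outside a finite set. The matrix $R(z-t,t)$ is defined near $z=0$ and has an analytic eigenvalue $\zeta(z)$ with*

$$
\zeta(z)=e^z+O(z^{2q}),\qquad\zeta(z)\not\equiv e^z.\tag{11}
$$

*Proof.* Substitute commuting variables $Z=z$, $T=t$ in (5). This gives $\chi(e^z+E,z-t,t)=0$ in $\mathbf C[[z,t]]$. By Theorem 4.2, $\chi(e^z,z-t,t)$ is divisible by $z^{2q}$. Its Taylor coefficients in $z$ are polynomials in $t$, so it is $O(z^{2q})$ for every $t\in\mathbf C$.

The polynomial $\Delta(-t,t)\,\partial_\zeta\chi(1,-t,t)$ is nonzero at $t=0$ by (3). Away from its zeros, the implicit function theorem gives an analytic eigenvalue $\zeta(z)=e^z+O(z^{2q})$. This function is algebraic, so it differs from $e^z$. □

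The order conditions describe the method only near $z_1=z_2=0$. Corollary 4.3 shows that a stable method must be accurate along the whole line $z_1+z_2=0$, apart from finitely many points.

## 5. The stepsize restriction

By the theory of order stars, the accuracy (11) requires $q$ poles nearby, unless the more distant poles are numerous enough to compensate. The coupled stages supply at most $k$ poles that move with $t$. The other poles are fixed, and we show that they can serve only a segment whose length is proportional to $s$.

### 5.1. An estimate for Green's function

For $\omega,\alpha$ in the right half-plane, let

$$
g(\omega,\alpha):=\log\left|\frac{\omega+\bar\alpha}{\omega-\alpha}\right|,\qquad
\psi_\alpha(d):=\frac3a\log\left(1+\frac{a^2}{d^2}\right),\qquad a:=\operatorname{Re}\alpha.
$$

The function $\psi_\alpha$ is even, decreases in $|d|$, and satisfies

$$
\int_{-\infty}^\infty\psi_\alpha(u)\,du=6\pi.\tag{12}
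$$

The following estimate serves as an elementary substitute for covering theorems of Hayman's type [11].

**Lemma 5.1.** *For $\omega=x+iy$ with $x>0$ we have $g(\omega,\alpha)\le x\,\psi_\alpha(|\omega-\alpha|)$. If $\alpha$ is real, we also have $g(\omega,\alpha)\le x/|y|$.*

*Proof.* Put $d=|\omega-\alpha|$ and $v=a/d$. We have

$$
g=\frac12\log\left(1+\frac{4ax}{d^2}\right),\qquad g\le\log\left(1+\frac{2x}{d}\right),
$$

where the inequality follows from $|\omega+\bar\alpha|\le d+2x$.

If $v\le1$, the first formula gives $ag/x\le2v^2\le3\log(1+v^2)$.

If $1\le v\le2$, the second gives $ag/x\le2v\le3\log(1+v^2)$. Indeed, $3\log(1+v^2)-2v$ is positive at $1$ and increasing on $[1,2]$.

If $v\ge2$, then $x\ge a-d\ge a/2$. Since $\log(1+2x/d)/x$ decreases in $x$, we get $ag/x\le2\log(1+v)\le3\log(1+v^2)$.

Finally, for real $\alpha$,

$$
g=\int_{a-x}^{a+x}\frac{u}{u^2+y^2}\,du\le\frac{x}{|y|}.\qquad\square
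$$

### 5.2. Fixed and movable poles

For the rest of this section we assume the hypotheses of Theorem 3.3, so that Corollary 4.3 applies with $q=k+1$. Let

$$
\phi(\omega):=\frac{2\kappa\omega}{1-\omega^2}.
$$

This function maps the imaginary axis onto $[-i\kappa,i\kappa]$. Since $\phi(-1/\omega)=\phi(\omega)$, every point of the Riemann sphere has at most one preimage in the open right half-plane, and that preimage is simple. The preimage of $\infty$ is $1$, and that of a nonzero real number is real. For $\omega=x+iy$,

$$
\operatorname{Re}\phi(\omega)=2\kappa x\,\frac{1-|\omega|^2}{|1-\omega^2|^2}\ge\kappa x
\qquad\text{if }0\le x\le\tfrac13,\ |y|\le\tfrac13.\tag{13}
$$

Call $\tau\in(-1,1)$ *regular* if $t:=-\phi(i\tau)$ is not in the finite set of Corollary 4.3. All but finitely many $\tau$ are regular. For a regular $\tau$ write

$$
\det\big(\zeta I-R(\phi(\omega),t)\big)=\zeta^r+c_1(\omega)\zeta^{r-1}+\dots+c_r(\omega),\tag{14}
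$$

and let $\rho(\omega)$ be the largest modulus of the roots.

By stability, $\rho\le1$ at all but finitely many points of the imaginary axis. The rational functions $c_j$ are therefore bounded on the axis. They have no poles there or at infinity, and $\rho\le1$ on the entire axis.

The block structure gives

$$
\Delta(z_1,z_2)=\Delta_1(z_1)\Delta_2(z_2)\Delta_c(z_1,z_2),\qquad\deg\Delta_c\le k,
$$

where $\Delta_c$ comes from the coupled blocks. We form two lists of points in the open right half-plane, counted with multiplicity.

- The *fixed poles* $\mathcal P_0$ are the preimages under $\phi$ of the zeros of $\Delta_1$, together with the point $1$ repeated $s-\deg\Delta_1$ times. There are at most $s$ of them. They do not depend on $\tau$, and they are real if the shifts are real.
- The *movable poles* $\mathcal P_1$ are the preimages of the zeros of $\Delta_c(\cdot,t)$. There are at most $k$ of them.

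Let $\mathcal P$ be the combined list. By (10), it accounts for all poles of each $c_j$ in the right half-plane, with their multiplicities. The next lemma is a form of the Bernstein–Walsh inequality.

**Lemma 5.2.** *For $\operatorname{Re}\omega>0$ and $\omega\notin\mathcal P$,*

$$
\log\rho(\omega)\le\sum_{\alpha\in\mathcal P}g(\omega,\alpha).
$$

*Proof.* Let $b(\omega):=\prod_{\alpha\in\mathcal P}(\omega-\alpha)/(\omega+\bar\alpha)$. The roots of (14), multiplied by $b$, are the roots of a monic polynomial with coefficients $b^jc_j$. These coefficients are analytic in the closed right half-plane, including infinity, and hence so are all power sums of the roots. Each power sum has modulus at most $r$ on the imaginary axis, and therefore in the half-plane. A finite set of numbers with bounded power sums lies in the closed unit disk. Thus $|b|\rho\le1$. □

### 5.3. Counting the poles

The following lemma is a local version of the order star argument of [23].

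**Lemma 5.3.** *Let $\tau$ be regular. There is no rectangle*

$$
Q=\{x+iy:\ 0\le x\le x_+,\ y_-\le y\le y_+\},\qquad 0<x_+\le\tfrac13,\quad-\tfrac13\le y_-<\tau<y_+\le\tfrac13,
$$

*that contains no fixed pole and satisfies*

$$
\sum_{\alpha\in\mathcal P}g(\omega,\alpha)\le\kappa\operatorname{Re}\omega
\qquad\text{for all }\omega\in\partial Q\text{ with }\operatorname{Re}\omega>0.\tag{15}
$$

*Proof.* Suppose that $Q$ exists. Put $z(\omega):=\phi(\omega)+t$, so that $z(i\tau)=0$. By (15), no point of $\mathcal P$ lies on $\partial Q$. Lemma 5.2, (13), and the bound on the imaginary axis give

$$
|e^{-z(\omega)}|\,\rho(\omega)\le1\qquad\text{on }\partial Q.
$$

For $|\eta|<1$, the function

$$
F_\eta(\omega):=\Big(1+\sum_{j=1}^rc_j(\omega)\,\eta^je^{-jz(\omega)}\Big)\prod_{\alpha\in\mathcal P_1}(\omega-\alpha)
$$

is analytic on $Q$. Its first factor is $\det(I-\eta e^{-z}R)$, so it has no zero on $\partial Q$. By the argument principle, $F_\eta$ has as many zeros in $Q$ as $F_0$, hence at most $k$.

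On the other hand, (11) gives an eigenvalue satisfying

$$
e^{-z}\zeta(z)=1+C(\omega-i\tau)^m+O\big((\omega-i\tau)^{m+1}\big),\qquad C\ne0,\quad m\ge2k+2.
$$

For $|\theta|<\pi/2$ and small $\varepsilon>0$, the equation $e^{-z}\zeta(z)=1+\varepsilon e^{i\theta}$ has $m$ distinct solutions near $i\tau$. As $\varepsilon\to0$ they approach $i\tau$ from $m$ equally spaced directions. Choose $\theta$ so that none of these directions is vertical. Then at least $\lfloor m/2\rfloor\ge k+1$ solutions lie inside $Q$. They are zeros of $F_\eta$ for $\eta=(1+\varepsilon e^{i\theta})^{-1}$, and $|\eta|<1$. This is a contradiction. □

### 5.4. Proof of Theorem 3.3

By Lemma 5.1 and the monotonicity of $\psi_\alpha$,

$$
\frac{g(x+iy,\alpha)}{x}\le\min\big(\psi_\alpha(y-\operatorname{Im}\alpha),\ \psi_\alpha(x-\operatorname{Re}\alpha)\big).\tag{16}
$$

(a) Suppose that $\kappa>85(2k+1)s$. Divide $(-1/3,1/3)$ into $3s$ open intervals of length $2/(9s)$. At least $2s$ of them contain the imaginary part of no fixed pole. By (12), one of these, say $\mathcal I$, satisfies

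$$
\int_{\mathcal I}\sum_{\alpha\in\mathcal P_0}\psi_\alpha(y-\operatorname{Im}\alpha)\,dy\le3\pi.
$$

Since $3\pi/85<1/9$, we can choose a regular $\tau$ that divides $\mathcal I$ into two parts, each longer than $3\pi/(85s)$. This choice determines $\mathcal P_1$. With $\mathcal P$ in place of $\mathcal P_0$, the integral is at most $3\pi(2k+1)$. The two parts therefore contain points $y_-<\tau<y_+$ with

$$
\sum_{\alpha\in\mathcal P}\psi_\alpha(y_\pm-\operatorname{Im}\alpha)\le85(2k+1)s.
$$

Averaging over $(0,1/3)$ in the same way, we find $x_+$ in this interval with

$$
\sum_{\alpha\in\mathcal P}\psi_\alpha(x_+-\operatorname{Re}\alpha)\le18\pi(s+k)\le85(2k+1)s.
$$

The resulting rectangle contains no fixed pole, and by (16) it satisfies (15). This contradicts Lemma 5.3.

(b) Suppose that $\kappa>9s+170k$, and take $\mathcal I=(1/9,1/3)$. The fixed poles are real. By Lemma 5.1, they contribute at most $9sx$ to the sum in (15) whenever $y\in\mathcal I$.

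Choose a regular $\tau$ that divides $\mathcal I$ into two parts longer than $6\pi/170$. Averaging as in (a), now over $\mathcal P_1$ only, we find $y_\pm$ in these parts and $x_+\in(0,1/3)$ such that the movable poles contribute at most $170kx$ on the three corresponding sides. This again contradicts Lemma 5.3.

(c) If $k=0$, then $\mathcal P=\mathcal P_0$. For regular $\tau$, the number $\phi'(i\tau)$ is positive, and (11) gives

$$
\log\rho(x+i\tau)\ge\phi'(i\tau)\,x+O(x^2)\qquad\text{as }x\to0^+.
$$

Comparison with Lemma 5.2 yields

$$
\phi'(i\tau)\le\sum_{\alpha\in\mathcal P_0}\frac{2\operatorname{Re}\alpha}{|i\tau-\alpha|^2}.
$$

Integration over $-1<\tau<1$ gives $2\kappa\le2\pi s$. □

**Remark 5.4.** The proof uses $s$ only as a bound for the degree of $\chi$ in $z_1$. It may therefore be replaced by the number of stages on which $J_1$ acts or, by symmetry, by the number on which $J_2$ acts. Extra work on only one of the terms cannot remove the restriction.

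## 6. Methods of order $2k+2$ and the W-transformation

Let $X_k$ be the $k\times k$ tridiagonal matrix whose nonzero entries are

$$
(X_k)_{11}=\frac12,\qquad(X_k)_{j+1,j}=-(X_k)_{j,j+1}=\xi_j:=\frac1{2\sqrt{4j^2-1}}.
$$

We use two standard facts [10, section IV.5]. First, $X_k$ is the W-transform of the $k$-stage Gauss matrix, and

$$
1+ze_1^T(I-zX_k)^{-1}e_1=e^z+O(z^{2k+1}).\tag{17}
$$

Second, the W-transform of the $k$-stage Radau IIA matrix is

$$
\widehat X:=X_k+\frac{\sigma^2}2e_ke_k^T,\qquad\sigma:=\frac1{\sqrt{2k-1}},
$$

and its eigenvalues have positive real parts.

In these variables the last stage of the $(k+1)$-stage Gauss method is of size $O(h^k)$, and it affects the result only through a further factor $O(h^k)$. We replace this stage with an auxiliary vector that is carried from step to step. A second order splitting is accurate enough to advance it. The vector is attached to the Radau system in an energy-preserving way, as delay elements are in wave digital filters [6].

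Let $C(z):=(1+z/2)/(1-z/2)$, and define the Strang product [21]

$$
S:=C(\theta Z_1/2)\,C(\theta Z_2)\,C(\theta Z_1/2)=e^{\theta Z}+O_3.\tag{18}
$$

For $\theta>0$ it is a contraction on dissipative pairs and unitary on skew-Hermitian pairs. Each factor is one uncoupled stage with a real shift.

**Algorithm 6.1.** *Let $k\ge1$ and $\theta=(2k+2)/(2k+1)$. Given $(y_0,v_0)$, solve*

$$
(I-\widehat X\otimes Z)Y=e_1\otimes y_0+\sigma e_k\otimes v_0,\tag{19a}
$$

*and set*

$$
y_1=y_0+ZY_1,\qquad v_1=-S(v_0+\sigma ZY_k).\tag{19b}
$$

For $k=1$ we have $\theta=4/3$, and the algorithm is

$$
Y=(I-hJ)^{-1}(y_0+v_0),\qquad y_1=Y-v_0,\qquad v_1=S(y_0-Y).
$$

Thus one implicit Euler solve and one Strang step give order four.

*Proof of Theorem 3.4.* For $k=0$ take $R=S$ with $\theta=1$. For $k\ge1$ take Algorithm 6.1. It has $k$ coupled and three uncoupled stages, and $V=\operatorname{diag}(1,-1)$.

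*Solvability and stability.* The eigenvalues of $\widehat X$ have positive real parts and those of $Z$ have nonpositive real parts. Hence (19a) is uniquely solvable.

Put $F_j:=ZY_j$. Take the inner product of (19a) with $(F_1,\dots,F_k)$ and use $\widehat X+\widehat X^T=e_1e_1^T+\sigma^2e_ke_k^T$. This gives

$$
\|y_0+F_1\|^2+\|v_0+\sigma F_k\|^2=\|y_0\|^2+\|v_0\|^2+2\sum_{j=1}^k\operatorname{Re}(Y_j^*ZY_j).
$$

Together with the properties of $S$, this proves contractivity, and unitarity in the skew-Hermitian case.

*Order.* With $G(z):=(I-z\widehat X)^{-1}$, put

$$
a=1+zG_{11},\qquad b=\sigma zG_{1k},\qquad c=\sigma zG_{k1},\qquad d=1+\sigma^2zG_{kk}.
$$

Since $\widehat X$ is tridiagonal, $b$ and $c$ are $O(z^k)$. We have

$$
R=\begin{pmatrix}a(Z)&b(Z)\\-Sc(Z)&-Sd(Z)\end{pmatrix}.
$$

We seek $\Psi=(1,\Xi)^T$. The second row of $R\Psi=\Psi e^Z$ is

$$
\Xi e^Z+Sd(Z)\Xi=-Sc(Z).\tag{20}
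$$

The left-hand side is $2\Xi$ plus terms of higher degree, so (20) has a unique solution in $\mathcal F$.

Let $\Xi_0$ be the solution when $S$ is replaced by $e^{\theta Z}$. It is a series in $Z$ alone, and $\Xi_0=O_k$. Subtracting the two equations and using (18), we get

$$
(\Xi-\Xi_0)e^Z+Sd(Z)(\Xi-\Xi_0)=-(S-e^{\theta Z})\big(c(Z)+d(Z)\Xi_0\big)=O_{k+3}.
$$

Hence $\Xi-\Xi_0=O_{k+3}$ and $b(Z)(\Xi-\Xi_0)=O_{2k+3}$. For the first row it remains to prove the scalar relation

$$
a(z)+b(z)\Xi_0(z)=e^z+O(z^{2k+3}).\tag{21}
$$

Let $Y:=G(z)(e_1+\sigma\Xi_0e_k)$. Then $a+b\Xi_0=1+zY_1$ and $Y_k=O(z^{k-1})$. The equation defining $\Xi_0$ reads

$$
\Xi_0=-e^{z/(2k+1)}(\Xi_0+\sigma zY_k).
$$

Eliminating $\Xi_0$ from the equation for $Y$, we obtain

$$
\left(I-zX_k+\frac{\sigma^2z}{2}\tanh\Big(\frac z{4k+2}\Big)e_ke_k^T\right)Y=e_1.
$$

The coefficient of $e_ke_k^T$ is $\xi_k^2z^2+O(z^4)$.

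Now eliminate the last unknown from the Gauss system with matrix $I-zX_{k+1}$ and right-hand side $e_1$. The vector $\widetilde Y$ of its first $k$ unknowns satisfies $K\widetilde Y=e_1$, where

$$
K:=I-zX_k+\xi_k^2z^2e_ke_k^T.
$$

It follows that $K(Y-\widetilde Y)=O(z^{k+3})e_k$. Since $(K^{-1})_{1k}=O(z^{k-1})$, we have $z(Y_1-\widetilde Y_1)=O(z^{2k+3})$. Thus (21) follows from (17) with $k+1$ in place of $k$. Truncating $\Xi$ after degree $2k+2$ gives (4) with $p=2k+2$. □

**Remark 6.2.**

1. The first component of $\Psi$ is $1$, so no postprocessing is needed. If $v_0=\Xi y_0$ with the truncated series, contractivity gives a global error $O(h^{2k+2})$ on bounded time intervals. The error constant may depend on $J_1$ and $J_2$.
2. For more than two terms, (18) is replaced by the symmetric product over all terms, and the proof is unchanged. Theorem 3.3 applies to any two of the terms, with the others set to zero.

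## 7. Comparison with explicit methods

**Lemma 7.1.** *For every positive multiple $m$ of $4$ there is an explicit one-step method with $7m-1$ stages that has order $m-1$ and is $m$-stable.*

*Proof.* Let $R=P(Z)$, where

$$
P(z):=\Big(1-\frac{w^m}2\Big)\sum_{j=0}^{6m-1}\frac{z^j}{j!},\qquad w:=\frac z{2m}.
$$

The degree and the order are as stated. If $Z_1,Z_2$ are dissipative with norms at most $m$, the eigenvalues of $Z$ lie in the half-disk $|w|\le1$, $\operatorname{Re}w\le0$. It suffices to prove $|P|\le1$ on its boundary.

Put $f(z):=(1-w^m/2)e^z$. On the diameter, $|f|=1-|w|^m/2$. On the arc, by symmetry, we may take $w=ie^{i\vartheta}$ with $0\le\vartheta\le\pi/2$. There

$$
|f|\le\tfrac12(1+m\vartheta)e^{-2m\sin\vartheta}\le\tfrac12=1-\tfrac12|w|^m.
$$

In the half-disk, Taylor's formula gives

$$
|P-f|\le\frac32\,\frac{|z|^{6m}}{(6m)!}\le\frac32\Big(\frac e3\Big)^{6m}|w|^{6m}\le\frac12|w|^m.
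$$

Hence $|P|\le1$ on the boundary. □

*Proof of Corollary 3.5.* The first statement follows from Theorem 3.4. For the second, we have $s\ge56$ and $k\le s/14$, so Theorem 3.3(b) gives $\kappa^*\le22s$. Let $m$ be the largest multiple of $4$ not exceeding $s/7$. Then $m>s/7-4\ge\max(p+1,s/14)$, and Lemma 7.1 gives the lower bound. □

## 8. Inexact simplified Newton iterations

Consider an implementation of an $\ell$-stage IRK method that has the form (2), satisfies (3), and is unconditionally stable. By Theorem 3.3, it needs at least $\ell-1$ coupled stages to retain the order of the Gauss or Radau method. It needs at least $\ell-2$ to retain the order $2\ell-2$ of a Lobatto method. These bounds hold for every choice of predictor, preconditioner, and number of iterations within this class.

We now consider the case without coupled solves. The preconditioner of [13, section 6] is applied by block forward and backward substitution. This takes $2\ell-2$ products with $J$ and $2\ell-1$ solves with matrices of the form $I-\gamma hJ$. Suppose that each of these matrices is replaced by

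$$
(I-\gamma hJ_1)(I-\gamma hJ_2)\qquad\text{or by}\qquad I-\gamma hJ_1.\tag{22}
$$

The first choice is approximate factorization, and the second omits part of the Jacobian.

**Corollary 8.1.** *Let the stage equations be treated by inexact simplified Newton iterations with a fixed schedule of $\nu\ge1$ preconditioned Richardson iterations per step in total, using (22). Let the predictor be a fixed linear combination of finitely many earlier solution values and stage values. If the resulting scheme has order at least three and is $\kappa$-stable, then*

$$
\nu\ge\frac{\kappa}{9\pi\ell}.
$$

*Proof.* One Richardson iteration takes at most $2\ell$ products for the residuals of the inner and outer iterations, $2\ell-2$ products in the preconditioner, and $2(2\ell-1)$ uncoupled solves. The final update takes at most $\ell$ products. The scheme therefore has the form (2) with $k=0$ and $s\le9\ell\nu$.

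At $h=0$ the preconditioner is exact. All new stages and the new solution then equal the current solution, and the older stored values are shifted out. Thus $V$ has the simple eigenvalue $1$ and otherwise only zero eigenvalues. Theorem 3.3(c) applies. □

## 9. Conclusion

For additive general linear methods with a simple principal root, applied to dissipative linear systems, any number of single-term solves raises the Daniel–Moore barrier by exactly two, from $2k$ to $2k+2$. Three such solves suffice to reach this order. At higher orders, and with real shifts, the stable Courant number is at most a constant times the number of stages.

The bounds are worst-case statements over all dissipative pairs. They do not exclude better behavior on narrower classes such as diffusion problems, and they do not quantify by how much the spectral radius exceeds one. Iterations with data-dependent coefficients or stopping rules, such as GMRES, and methods using exact exponentials are outside Definition 3.1. The order of Algorithm 6.1 has been established for linear autonomous systems only. We do not know whether the factor $2k+1$ in Theorem 3.3(a) is necessary for complex shifts.
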